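# Matérn generalized least squares estimates an average causal slope of a rough continuous exposure under spatial confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the generalized least squares (GLS) slope of a spatial regression estimates when the linear outcome model is false and the exposure has no non-spatial variation. The mean outcome is an arbitrary smooth function of a scalar exposure and finitely many unmeasured continuous surfaces. Locations are sampled in a fixed convex domain from a density bounded above and away from zero. The working covariance is Matérn, with fixed parameters and a positive nugget. Our main result covers every continuous exposure surface that is rougher than the unmeasured surfaces and lies outside the reproducing kernel Hilbert space of the working kernel. For such exposures, GLS is asymptotically an average of local causal slopes, with nonnegative weights that do not depend on the outcome model. We then find the weights explicitly when the roughest part of the exposure is an independent stationary Gaussian field with a power-law spectrum, under smoothness conditions that permit confounders rougher than the exposure. With uniform sampling, the limit is then the unweighted average causal slope. Continuity of the exposure cannot be dropped: in dimension two or more, a three-valued exposure with an increasing response and no confounding can give GLS a negative limit along a subsequence.

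## 1 Introduction

Spatial confounding arises when an unmeasured surface affects both an exposure and an outcome. The usual response is to add a Gaussian process (GP) to a linear regression and read the resulting generalized least squares (GLS) coefficient as a causal effect. The asymptotic support for this practice assumes that the effect is linear and the same everywhere. In this paper we show that, for rough continuous exposures and Matérn working covariances, the causal reading survives without these assumptions, and we identify the effect being estimated.

The debate goes back to Clayton et al. (1993). Paciorek (2010) related the bias of GLS to the spatial scales of the exposure and the confounder, while Hodges and Reich (2010) doubted that a spatial error term removes confounding bias at all. Gilbert, Ogburn and Datta (2025), the starting point of this paper, proved that GLS is consistent under infill asymptotics for every continuous confounder. Their theorem has two structural assumptions: the exposure contains independent noise, and the outcome follows a partially linear model. Both are doubtful for exposures such as temperature or ambient pollution, which are continuous surfaces with nonlinear and spatially varying effects.

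Later work has relaxed the first assumption. Bolin and Wallin (2024) relate the consistency of GLS to whether the exposure lies outside the reproducing kernel Hilbert space (RKHS) of the error covariance; see also Wang et al. (2020). Datta and Stein (2025) show that the slope between Gaussian fields can be estimable when the exposure is smoother than the confounder by less than half the dimension. Engh (2026) obtains consistency and inference for GLS with regional averages. Huang (2026) characterizes the consistency of GLS for spectral observations and extends the identification threshold to nonlinear effects under a restriction on the confounding. The GLS consistency results in these papers concern a constant linear coefficient.

The second assumption has been studied separately. Gilbert et al. (2021) estimate nonparametric shift effects by double machine learning under a positivity condition. Woodward et al. (2025) derive the finite-sample weights of GLS for a binary treatment and show that it can be biased for the effect on the treated when linearity fails. Outside spatial statistics, a flexibly adjusted regression slope is known to be a positively weighted average of derivatives (Yitzhaki, 1996; Angrist and Krueger, 1999). Nonnegative weights have become a minimal standard for calling an estimand causal (Blandhol et al., 2022). The classical weights, however, are built from the conditional distribution of the exposure given the controls. They are undefined when the exposure is a function of location. To our knowledge, the target of GLS for a noise-free continuous exposure with a nonlinear, nonadditive effect has not been determined.

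Our main result, Theorem 1, fills this gap for Matérn working covariances with fixed parameters and a positive nugget. The mean outcome may be any smooth function of the exposure and of unmeasured continuous surfaces. The exposure may be any continuous surface that lies outside the working RKHS and is rougher than those surfaces. Then GLS is asymptotically an average of the local causal slopes with respect to a probability measure that does not depend on the outcome model. No stationarity, Gaussianity or positivity is assumed.

We next consider random surfaces. Theorem 2 gives the weights in closed form when the roughest part of the exposure is an independent stationary Gaussian field with a power-law spectrum. Its smoothness conditions allow confounders rougher than the exposure, up to the threshold of Datta and Stein (2025). Under uniform sampling, the limit is the average causal slope over the domain. Last, Theorem 3 shows that the main result can fail, with the wrong sign, for discontinuous exposures and for the square exponential kernel.

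The proofs borrow several ideas. The chain rule behind Theorem 1 is an asymptotic analogue of those for quadratic covariation (Föllmer et al., 1995) and for energy measures of local Dirichlet forms (Fukushima et al., 2011). Those results do not apply to higher-order Sobolev norms, so we use Moser estimates, in the spirit of Bony (1981), and a compact commutator argument, as in Gérard (1991). Theorem 2 rests on Gaussian integration by parts, the classical link between regression slopes and average derivatives (Stoker, 1986). All proofs are given in the Supplement.

## 2 Data generation process

### 2.1 Outcome model

The domain $\mathcal R\subset\mathbb R^d$ is compact and convex with nonempty interior. The locations $S_1,S_2,\ldots$ are i.i.d. with a density $f$ that is bounded above and away from zero on $\mathcal R$. At $S_i$ we observe a scalar exposure $X_i$ and an outcome

$$Y_i=F\{X_i,U(S_i)\}+\epsilon_i. \tag{1}$$

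Here $U=(U_1,\ldots,U_p)$ consists of unmeasured continuous functions on $\mathcal R$, and $F:\mathbb R^{1+p}\to\mathbb R$ is unknown and smooth, meaning infinitely differentiable. Given all locations, exposures and surfaces, the errors are independent with mean zero and variances bounded by a constant.

We interpret $F\{x,U(s)\}$ as the mean potential outcome at $s$ under exposure level $x$. The components of $U$ may be confounders, effect modifiers or the spatial coordinates themselves. The partially linear model is the case $F(x,u)=\beta^*x+u_1$.

### 2.2 Exposure model and spatial confounding

The exposure is

$$X_i=h(S_i)+\eta_i, \tag{2}$$

where $h$ is continuous on $\mathcal R$. Spatial confounding comes from the relation between $h$ and $U$. We consider three forms of $\eta_i$: independent noise (Section 3.2), zero (Section 3.3), and the value $\eta(S_i)$ of a continuous random field (Section 3.4).

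In the last two cases the exposure is a surface $X(\cdot)$. Writing $F'=\partial F/\partial x$, we define the *local causal slope*

$$\theta(s)=F'\{X(s),U(s)\}. \tag{3}$$

The average $\int_{\mathcal R}\theta f$ is the rate at which the population mean outcome changes when every exposure is raised by the same small amount.

### 2.3 Identifiability

When the exposure is a surface, only one exposure level is ever seen at each location, so positivity given location fails completely. The local slope can still be identified. Let $H^k(\mathcal R)$ denote the restrictions to $\mathcal R$ of functions in the Sobolev space $H^k(\mathbb R^d)$.

**Proposition 1.** *Let $\eta_i=0$, let $h$ be fixed and continuous, and let $\mathcal F$ be the continuous functions in $H^\alpha(\mathcal R)$ for some $\alpha>0$. Consider all models (1) with smooth $F$, finite $p$ and fixed $U_k\in\mathcal F$. For $s_0\in\mathcal R$, the distribution of the data determines $\theta(s_0)$ if and only if there is no neighborhood of $s_0$ in $\mathcal R$ on which $h$ coincides with a member of $\mathcal F$.*

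This is a local, nonparametric counterpart of the identifiability criterion of Gilbert, Ogburn and Datta (2025). The causal slope is identified exactly where the exposure is too rough to be a confounder.

## 3 The analysis model and the limit of its estimator

### 3.1 Analysis model

The analysis model is the usual linear regression with an exogenous GP random effect and a nugget. With $X$ and $Y$ the data vectors, it gives

$$\hat\beta_{GLS}=\frac{X^\top\Sigma^{-1}Y}{X^\top\Sigma^{-1}X},\qquad \Sigma_{ij}=K(S_i,S_j)+\tau^2 1_{\{i=j\}}. \tag{4}$$

The nugget $\tau^2>0$ is fixed. Except in Theorem 3(c), $K$ is a Matérn kernel with any fixed positive variance, decay $\kappa>0$ and smoothness $\nu\in(0,\infty)$. Put

$$m=\nu+d/2,\qquad \|v\|_k=\|(\kappa^2-\Delta)^{k/2}v\|_{L^2(\mathbb R^d)}.$$

The RKHS of $K$ is $H^m(\mathbb R^d)$, with squared norm $\|v\|_m^2/\sigma_0^2$ for a constant $\sigma_0^2>0$.

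We measure the roughness of a function $u$ at the spatial scale $\delta$ by $N_\delta(u)=Q_\delta(u)^{1/2}$, where

$$Q_\delta(u)=\min_{v\in H^m(\mathbb R^d)}\Big\{\int_{\mathcal R}|u-v|^2f+\delta^{2m}\|v\|_m^2\Big\}. \tag{5}$$

If $u\in H^k(\mathcal R)$ with $k\le m$, then $N_\delta(u)=O(\delta^k)$. If $u\notin H^m(\mathcal R)$, then $N_\delta(u)/\delta^m\to\infty$. The scale relevant to GLS is $\delta_n=\{\tau^2/(n\sigma_0^2)\}^{1/(2m)}$.

### 3.2 Exposures with noise

When the exposure contains noise, GLS has the limit that the classical theory suggests. We record this easy case for comparison.

**Proposition 2.** *Let $h$ and $U$ be fixed and continuous. Let $(S_i,\eta_i)$ be i.i.d. copies of $(S,\eta)$, with $E(\eta\mid S)=0$ and $0<E\eta^2<\infty$, and let $F'$ be bounded on $\mathbb R\times U(\mathcal R)$. Then*

$$\hat\beta_{GLS}\to_p\frac{1}{E\eta^2}\,E\Big[\eta^2\int_0^1F'\{h(S)+t\eta,U(S)\}\,dt\Big].$$

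Without noise this ratio is $0/0$. The estimator then depends on the fine structure of $h$, all of which is negligible in Proposition 2.

### 3.3 GLS as an average causal slope

We now state the main result.

**Theorem 1.** *Consider data from (1) and (2) with $\eta_i=0$ and fixed continuous $h$ and $U$. Let $\hat\beta_{GLS}$ use the Matérn working covariance of Section 3.1, and suppose that $h\notin H^m(\mathcal R)$. There are nonrandom probability measures $\mu_n$ on $\mathcal R$, determined by $h$, $f$ and the working covariance, with the following property. If*

$$N_\delta(U_k)/N_\delta(h)\to0\quad\text{as }\delta\to0,\qquad k=1,\ldots,p, \tag{6}$$

*then for every smooth $F$,*

$$\hat\beta_{GLS}-\int_{\mathcal R}\theta\,d\mu_n\to_p0. \tag{7}$$

*More generally, if each $b_k=\limsup_{\delta\to0}N_\delta(U_k)/N_\delta(h)$ is finite, then*

$$\Big|\hat\beta_{GLS}-\int_{\mathcal R}\theta\,d\mu_n\Big|\le\sum_{k=1}^pb_k\max_{s\in\mathcal R}\Big|\frac{\partial F}{\partial u_k}\{h(s),U(s)\}\Big|+o_p(1). \tag{8}$$

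Condition (6) is the sense in which the exposure must be rougher than the unmeasured surfaces. Engh (2026) uses a similar ratio condition in the linear model. It holds automatically if every $U_k$ lies in $H^m(\mathcal R)$. It also holds if $U_k\in H^\alpha(\mathcal R)$ and $N_\delta(h)\ge c\delta^\gamma$ for some $c>0$ and $\gamma<\alpha\le m$. The correlation between $h(S)$ and $U_k(S)$ may be arbitrarily close to one.

Some such condition is needed. If $U_1=h$ and $F(x,u)=u_1$, then $\theta=0$ while $\hat\beta_{GLS}\to_p1$, so (8) is attained. If $h\in H^m(\mathcal R)$, then $X^\top\Sigma^{-1}X$ stays bounded, and GLS is inconsistent even when the analysis model is true.

Under (6), GLS lies asymptotically between the smallest and largest local slopes. It therefore has the right sign whenever $\theta$ has a strict sign throughout the domain. It tends to zero whenever the exposure has no effect, however the unmeasured surfaces enter the outcome.

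The intuition is as follows. Prewhitening discards variation at scales larger than $\delta_n$, so GLS behaves like a pooled collection of local regressions. On a small patch, the exposure moves little and the response is nearly linear, with slope $\theta$. Two steps need proof. First, $\Sigma^{-1}$ is a dense matrix, so it must be shown that the patches decouple and receive nonnegative weights. Second, the linearization error must be small relative to $N_{\delta_n}(h)$, which tends to zero and can be far smaller than the oscillation of $h$. The key fact is that a quadratic function of a surface with small oscillation is much less rough than the surface itself.

The weights can be estimated without the outcomes. For smooth $\phi$, apply (7) with $U(s)=s$, $F(x,u)=x\phi(u)$ and no errors. This gives

$$\int\phi\,d\mu_n=\sum_{i=1}^n\phi(S_i)\frac{X_i(\Sigma^{-1}X)_i}{X^\top\Sigma^{-1}X}+o_p(1).$$

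The analyst can thus map the population to which the coefficient refers.

The weights can also be controlled. Split $\mathcal R$ into finitely many convex cells, and suppose that the conditions for (7) hold on each. Fit GLS in each cell and average the estimates in proportion to the cell counts. By (7), the result differs from the population average $\int\theta f$ by at most the largest oscillation of $\theta$ within a cell, plus $o_p(1)$.

### 3.4 The explicit limit under endogeneity

Theorem 1 does not assert that $\mu_n$ converges. We now replace the noise in (2) by a continuous Gaussian field and obtain an explicit limit. The pair $(h,U)$ may be random with arbitrary dependence between its components, so the exposure is endogenous.

**Theorem 2.** *Consider (1) with $X(s)=h(s)+\eta(s)$, where $(h,U)$, $\eta$ and the locations are mutually independent. Let $\eta$ be a centered stationary Gaussian field with continuous paths and a bounded spectral density $\lambda$ such that, for some $\gamma>0$,*

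$$|\omega|^{2\gamma+d}\lambda(\omega)\to c_0\in(0,\infty)\quad\text{as }|\omega|\to\infty.$$

*Suppose that, almost surely, $h$ and $U$ are continuous, $h\in H^{\alpha_h}(\mathcal R)$ and each $U_k\in H^{\alpha_U}(\mathcal R)$, where $\alpha_U>0$ and*

$$\gamma<\alpha_h\le m,\qquad \alpha_h+\alpha_U>2\gamma,\qquad \gamma<\alpha_U+d/2. \tag{9}$$

*Then, for the Matérn working covariance of Section 3.1 and every smooth $F$,*

$$\hat\beta_{GLS}\to_p\frac{\int_{\mathcal R}\theta(s)f(s)^{1-\gamma/m}\,ds}{\int_{\mathcal R}f(s)^{1-\gamma/m}\,ds}. \tag{10}$$

*In particular, under uniform sampling the limit is the average causal slope $\int_{\mathcal R}\theta f$ of the realized surfaces.*

The field $\eta$ can be any Matérn field of smoothness $\gamma$. The working covariance need not match it. Under uniform sampling, every Matérn working covariance compatible with (9) estimates the same nonparametric causal quantity. Under other designs, densely sampled areas receive less than their share of the population. The exponent in (10) reflects the local bandwidth of a smoothing spline, which is proportional to $f^{-1/(2m)}$ (Silverman, 1984).

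Unlike Theorem 1, this result allows confounders that are rougher than the exposure. For example, let $d=2$, let both $\eta$ and the working kernel have exponential covariances, and let $h\in H^1(\mathcal R)$. Then any $\alpha_U>0$ suffices, and the weights are proportional to $f^{2/3}$.

The second condition in (9) plays the role of the cross-smoothness condition of Datta and Stein (2025). The constant $d/2$ in the third cannot be increased. They show that, for linear Matérn models, no estimator is consistent once the exposure is more than $d/2$ smoother than the confounder.

### 3.5 Sign reversal

For noisy exposures and linear effects, Gilbert, Ogburn and Datta (2025) can use Matérn and square exponential kernels interchangeably. Theorem 1 depends both on the kernel and on the continuity of the exposure, even when there is no confounder.

**Theorem 3.** *Let the locations be uniform on $\mathcal R$, and let $X_i=h(S_i)$ and $Y_i=F(X_i)+\epsilon_i$, with errors as in Section 2.1.*

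*(a) Let $K$ be Matérn with $m>1$, which always holds if $d\ge2$. There are a measurable three-valued $h\notin H^m(\mathcal R)$ and a smooth $F$ with $F'>0$ such that $\hat\beta_{GLS}$ converges in probability to a negative constant along a subsequence of sample sizes.*

*(b) Let $K$ be Matérn with $m\le1$. For every bounded measurable $h\notin H^m(\mathcal R)$, every smooth nondecreasing $F$ and every $t>0$, we have $\mathrm{pr}(\hat\beta_{GLS}<-t)\to0$.*

*(c) Let $K$ be square exponential, and let $h(s)=|s-s_0|$ with $s_0\notin\mathcal R$. Then $h$ lies outside the RKHS of $K$ on $\mathcal R$. Nevertheless, there is a smooth $F$, with $F'>0$ on the range of $h$, such that $\inf_{t>0}\limsup_n\mathrm{pr}(\hat\beta_{GLS}<-t)>0$.*

Parts (a) and (b) show that Matérn GLS preserves signs for all such bounded exposures exactly when $d=1$ and $\nu\le1/2$. In the plane, the nonnegative weights of Theorem 1 are therefore not an algebraic property of GLS. Part (c) shows that Theorem 1 becomes false if the Matérn kernel and its RKHS are replaced by their square exponential counterparts. The exposure in (c) is smooth, and we make no claim about that kernel for rough exposures.

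## 4 Conclusion

We have shown that a linear spatial regression can have a causal interpretation when the effect is nonlinear, heterogeneous and modified by the confounders, and when the exposure has no noise. For a continuous exposure that lies outside the working RKHS and is rougher than the unmeasured surfaces, Matérn GLS is asymptotically a nonnegatively weighted average of local causal slopes. Under the Gaussian exposure model of Theorem 2 and uniform sampling, it is consistent for the unweighted average.

The results concern a scalar exposure, a smooth response function and fixed working parameters. They give no rates or confidence intervals, and they do not cover covariance parameters estimated from the outcomes. The roughness conditions involve unmeasured surfaces and need subject-matter justification. Inequality (8) bounds the cost of violating (6).

---

# Supplementary materials

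## S1 Notation and preliminary results

Constants $C$ do not depend on $n$ or on $\delta\in(0,1]$. We write $Q=Q_\delta$ and $N=N_\delta$, with $\delta=\delta_n$ whenever a sample is involved. Thus $n\delta^{2m}$ is constant and $n\delta^d/\log n\to\infty$. Let $\mathbb P_nu=n^{-1}\sum_iu(S_i)$, $\mathbb Pu=\int_{\mathcal R}uf$ and $L=(\kappa^2-\Delta)^{m/2}$. We use four published results.

**(F1)** (Stein, 1970, Chapter VI, Theorem 5.) There is a linear extension operator $\mathcal E$ from $\mathcal R$ to $\mathbb R^d$ that is bounded on $L^2$, on $L^\infty$ and on the Sobolev spaces of integer order. By interpolation, $\|\mathcal E(v|_{\mathcal R})\|_k\le C\|v\|_k$ for every $k\ge0$.

**(F2)** (Moser estimates; Taylor, 1991, Chapter 3.) Let $k>0$ and $M=\lfloor k\rfloor+1$. For bounded functions in $H^k(\mathbb R^d)$,

$$\|vw\|_k\le C(\|v\|_\infty\|w\|_k+\|w\|_\infty\|v\|_k),\qquad \|G(v)\|_k\le C_G(1+\|v\|_\infty)^M\sum_l\|v_l\|_k.$$

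In the second inequality, $v$ may be vector-valued, $G$ is smooth with $G(0)=0$, and $C_G$ depends on $G$ only through bounds on its derivatives of orders $1,\ldots,M+1$.

**(F3)** (Rudelson and Vershynin, 2007, Theorem 3.1; see also Oliveira, 2010.) Let $Z_i$ be i.i.d. vectors with $\|Z_i\|^2\le b$ and $\|E\,Z_1\otimes Z_1\|_{op}\le1$. Then

$$E\Big\|n^{-1}\sum_iZ_i\otimes Z_i-E\,Z_1\otimes Z_1\Big\|_{op}\le C(b\log n/n)^{1/2}$$

whenever the right side is less than one. The bound is dimension-free, so it holds in separable Hilbert spaces.

**(F4)** (Bellec and Zhang, 2021.) If $Z\sim N(0,I_n)$ and $V:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then

$$E\{Z^\top V(Z)-\operatorname{div}V(Z)\}^2\le E|V(Z)|^2+E\|\nabla V(Z)\|_{HS}^2.$$

*The population form.* Fix a real, even function $\Phi$ whose Fourier transform is smooth, compactly supported and equal to one near the origin. Let $\Phi_\delta=\delta^{-d}\Phi(\cdot/\delta)$. By Plancherel's theorem,

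$$\|u-\Phi_\delta*u\|_0+\delta^m\|\Phi_\delta*u\|_m\le C\delta^k\|u\|_k,\qquad 0\le k\le m. \tag{S1}$$

Hence $N(u)=O(\delta^k)$ for $u\in H^k(\mathcal R)$. Since $Q(u)\le\mathbb Pu^2$, density gives $Q(u)\to0$ for every $u\in L^2(\mathcal R)$.

Let $v_u$ be the minimizer in (5), which is linear in $u$, and let $r_u=u-v_u$ on $\mathcal R$. If $Q(u)/\delta^{2m}$ is bounded along a sequence $\delta\to0$, then $v_u$ is bounded in $H^m$, and any weak limit equals $u$ on $\mathcal R$. Therefore

$$u\notin H^m(\mathcal R)\quad\Longrightarrow\quad Q(u)/\delta^{2m}\to\infty. \tag{S2}$$

The bilinear form $Q(u,w)$ associated with $Q$ is the total mass of the signed measure

$$d\Gamma(u,w)=\{r_ur_wf1_{\mathcal R}+\delta^{2m}(Lv_u)(Lv_w)\}\,ds$$

on $\mathbb R^d$. The measure $\Gamma(u,u)$ is nonnegative, and for $\phi\ge0$ the Cauchy–Schwarz inequality gives

$$\int\phi\,d|\Gamma(u,w)|\le\Big\{\int\phi\,d\Gamma(u,u)\int\phi\,d\Gamma(w,w)\Big\}^{1/2}. \tag{S3}$$

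The Euler equation of (5) is $\mathbb P(r_uv)=\delta^{2m}\int Lv_u\,Lv$ for all $v\in H^m$. It implies

$$Q(u,w)=\mathbb P\{r_u(w-v)\}+\delta^{2m}\int Lv_u\,Lv\quad\text{for every }v\in H^m. \tag{S4}$$

*The sample form.* Let $B=\tau^2\Sigma^{-1}/n$ and $Q_n(u,w)=u^\top Bw$, where functions are evaluated at the sampled locations. Then $\hat\beta_{GLS}=Q_n(X,Y)/Q_n(X)$, with $Q_n(u)=Q_n(u,u)$. By the representer theorem,

$$Q_n(u)=\min_{v\in H^m}\{\mathbb P_n|u-v|^2+\delta^{2m}\|v\|_m^2\}. \tag{S5}$$

Taking $v=v_u$ shows that $EQ_n(u)\le Q(u)$ for fixed $u$. Since $B\preceq I/n$, the conditional variance of $Q_n(X,\epsilon)$ is at most $CQ_n(X)/n$. Consequently,

$$nQ_n(X)\to_p\infty\quad\Longrightarrow\quad Q_n(X,\epsilon)/Q_n(X)\to_p0. \tag{S6}$$

Both forms extend to complex functions as Hermitian forms.

## S2 Proof of Proposition 1

*"If" part.* Suppose that $(F,U)$ and $(\tilde F,\tilde U)$ give the same distribution. Put $D(x,u,\tilde u)=F(x,u)-\tilde F(x,\tilde u)$. By continuity, $D(h,U,\tilde U)=0$ throughout $\mathcal R$. If the two slopes differ at $s_0$, then $\partial D/\partial x\ne0$ there. The implicit function theorem and the continuity of $h$ then give a smooth, compactly supported $G$ with $h=G(U,\tilde U)$ near $s_0$. By (F1) and (F2), $G(U,\tilde U)\in\mathcal F$, contrary to the hypothesis.

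*"Only if" part.* Suppose that $h=g$ on a neighborhood of $s_0$, with $g\in\mathcal F$. Choose a smooth $\chi$ that vanishes on $\mathcal R$ outside that neighborhood and has $\chi(s_0)=1$. Append $U_{p+1}=\chi$ and $U_{p+2}=g$ to $U$, and add $u_{p+1}(x-u_{p+2})$ to $F$. The data are unchanged, while $\theta(s_0)$ increases by one. ∎

## S3 Exposures with noise: Proof of Proposition 2

Write $nB=I-W$, where $0\preceq W\preceq I$. Fix $\varepsilon>0$. By Mercer's theorem, $K$ is the sum of a kernel of some finite rank $J$ and a nonnegative definite kernel whose diagonal is at most $\varepsilon$. The eigenvalues of the kernel matrix beyond the $J$th therefore sum to at most $n\varepsilon$. Hence $\operatorname{tr}W\le J+n\varepsilon/\tau^2$, and so $\operatorname{tr}W=o(n)$.

Let $(S_i,\zeta_i)$ be i.i.d. with $E(\zeta_i\mid S_i)=0$ and integrable conditional variance $w(S_i)$. For every $t>0$,

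$$E(n^{-1}\zeta^\top W\zeta\mid S_1,\ldots,S_n)=n^{-1}\sum_iW_{ii}w(S_i)\le tn^{-1}\operatorname{tr}W+\mathbb P_n(w1_{\{w>t\}}).$$

Letting $n\to\infty$ and then $t\to\infty$ gives $n^{-1}\zeta^\top W\zeta\to_p0$.

Now decompose $y_i=F\{X_i,U(S_i)\}$ as $g(S_i)+\zeta_i$, where $g(S_i)=E(y_i\mid S_i)$. The bound on $F'$ ensures finite second moments. We have $Q_n(h)+Q_n(g)\to_p0$ because $Q(h)+Q(g)\to0$. The Cauchy–Schwarz inequality and the previous paragraph, applied to $\eta$ and $\zeta$, give

$$Q_n(X)\to_pE\eta^2,\qquad Q_n(X,y)\to_pE(\eta\zeta)=E\big(\eta\,[F\{h(S)+\eta,U(S)\}-F\{h(S),U(S)\}]\big).$$

The result follows from the fundamental theorem of calculus and (S6). ∎

## S4 GLS as an average causal slope: Proof of Theorem 1

The proof uses Lemmas 1–4 below. Let $\pi$ be the nearest-point projection of $\mathbb R^d$ onto $\mathcal R$. Put $q=Q(h)$, and define $\mu_n$ as the image under $\pi$ of the probability measure $\Gamma(h,h)/q$. It suffices to prove (8).

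By (S2), $\delta^{2m}=o(q)$ and $nq\to\infty$. Let $y=F(h,U)$. Since $N(U_k)=O(q^{1/2})$ and $N(1)=O(\delta^m)$, Lemma 1 gives $Q(y)=O(q)$. Lemma 2 and (S6) then yield

$$\hat\beta_{GLS}=Q(h,y)/q+o_p(1).$$

Lemma 4, with $z=(h,U)$, gives

$$\frac{Q(h,y)}q=\int\theta\,d\mu_n+\frac1q\sum_{k=1}^p\int\frac{\partial F}{\partial u_k}(z\circ\pi)\,d\Gamma(h,U_k)+o(1).$$

By (S3), the total variation of $\Gamma(h,U_k)/q$ is at most $N(U_k)/N(h)$. This proves (8). ∎

**Lemma 1.** *There are linear maps $A_\delta:L^2(\mathcal R)\to H^m$ such that*

$$\|A_\delta u\|_\infty\le C\|u\|_\infty,\qquad \|u-A_\delta u\|_{L^2(\mathcal R)}+\delta^m\|A_\delta u\|_m\le CN(u). \tag{S7}$$

*For bounded functions on $\mathcal R$, and with $G$ and $M$ as in (F2) for $k=m$,*

$$N(uw)\le C\{\|u\|_\infty N(w)+\|w\|_\infty N(u)\},\qquad N\{G(z)\}\le C_G(1+\|z\|_\infty)^M\sum_lN(z_l). \tag{S8}$$

*Proof.* Let $A_\delta u=\Phi_\delta*\mathcal Eu$. The first bound in (S7) follows from (F1). The left side of the second is a seminorm in $u$. By (S1) and (F1), it is at most $C\|r_u\|_{L^2(\mathcal R)}$ at $r_u$, and at most $C\delta^m\|v_u\|_m$ at $v_u|_{\mathcal R}$. Adding these proves (S7).

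For (S8), use the competitors $(A_\delta u)(A_\delta w)$ and $G(A_\delta z)$ in (5). Their $L^2$ errors are bounded by (S7) and the Lipschitz property of $G$. Their Sobolev norms are bounded by (F2) and (S7). ∎

**Lemma 2.** *Let $u_n,w_n$ be uniformly bounded nonrandom functions. If $Q(u_n)+Q(w_n)=O(q_n)$ and $nq_n\to\infty$, then $Q_n(u_n,w_n)=Q(u_n,w_n)+o_p(q_n)$. The same holds along subsequences. Moreover, for every $k>d/2$,*

$$\sup_{0\ne v\in H^k}\frac{|(\mathbb P_n-\mathbb P)v^2|}{\mathbb Pv^2+\delta^{2k}\|v\|_k^2}\to_p0. \tag{S9}$$

*Proof.* Equip $H^k$ with the Hilbert norm $\|v\|_*^2=\mathbb Pv^2+\delta^{2k}\|v\|_k^2$. Apply Fourier inversion to $\mathcal E(v|_{\mathcal R})$, and use $\int(1+\delta^{2k}|\omega|^{2k})^{-1}d\omega=C\delta^{-d}$. The Cauchy–Schwarz inequality and (F1) give $|v(s)|^2\le C\delta^{-d}\|v\|_*^2$ on $\mathcal R$. Evaluation at $s$ is therefore represented by a vector $Z_s$ with $\|Z_s\|_*^2\le C\delta^{-d}$. Also $\|E\,Z_S\otimes Z_S\|_{op}\le1$. Since $n\delta^d/\log n\to\infty$, (F3) proves (S9).

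For the first claim, take $k=m$. By polarization we may assume $u_n=w_n=u$. Put $r=u-A_\delta u$, so that $\|r\|_\infty\le C$ and $\mathbb Pr^2\le Cq_n$. Then $Q(u)=\min_vJ(v)$ and $Q_n(u)=\min_vJ_n(v)$, where

$$J(v)=\mathbb P(r-v)^2+\delta^{2m}\|A_\delta u+v\|_m^2$$

and $J_n$ has $\mathbb P_n$ in place of $\mathbb P$. Their difference is $(\mathbb P_n-\mathbb P)(r^2-2rv+v^2)$. We have

$$\operatorname{var}(\mathbb P_nr^2)\le Cq_n/n=o(q_n^2),\qquad E\|(\mathbb P_n-\mathbb P)(rZ)\|_*^2\le Cq_n/(n\delta^d)=o(q_n).$$

Together with (S9), these bounds give $|J_n(v)-J(v)|\le\varepsilon_n(q_n+\|v\|_*^2)$ for all $v$, where $\varepsilon_n\to_p0$. By (S7), $\|v\|_*^2\le2J(v)+Cq_n$. Hence

$$(1-2\varepsilon_n)J-C\varepsilon_nq_n\le J_n\le(1+2\varepsilon_n)J+C\varepsilon_nq_n.$$

Taking minima finishes the proof. ∎

**Lemma 3.** *Let $q=q(\delta)$ satisfy $\delta^{2m}=o(q)$, and let $u,w\in L^2(\mathcal R)$ be fixed with $Q(u)+Q(w)=O(q)$. For every real $\phi\in C_c^\infty(\mathbb R^d)$, both $Q(u,\phi w)$ and $Q(\phi u,w)$ equal $\int\phi\,d\Gamma(u,w)+o(q)$.*

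*Proof.* By symmetry it suffices to treat $Q(u,\phi w)$. Apply (S4) with $v=\phi v_w$ to obtain

$$Q(u,\phi w)-\int\phi\,d\Gamma(u,w)=\delta^{2m}\int(Lv_u)\,[L,\phi]v_w,$$

where $[L,\phi]v=L(\phi v)-\phi Lv$. Put $g_\delta=\delta^mq^{-1/2}v_w$. The right side is at most $Cq\|[L,\phi]g_\delta\|_0$ in absolute value. It remains to show that $g_\delta\to0$ weakly in $H^m$ and that $[L,\phi]:H^m\to L^2$ is compact.

The family $g_\delta$ is bounded in $H^m$. By the Euler equation, it is orthogonal to the subspace $H_0$ of functions that vanish on $\mathcal R$. Since $\mathbb Pv_w^2\le4\mathbb Pw^2$ and $\delta^mq^{-1/2}\to0$, it tends to zero in $L^2(\mathcal R)$. Every weak limit point therefore lies in $H_0\cap H_0^\perp=\{0\}$.

For compactness, let $\ell(\omega)=(\kappa^2+|\omega|^2)^{m/2}$. In the Fourier domain, $[L,\phi]L^{-1}$ has a kernel proportional to $\hat\phi(\omega-\xi)\{\ell(\omega)/\ell(\xi)-1\}$. The mean value theorem and Peetre's inequality give

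$$|\ell(\omega)/\ell(\xi)-1|\le C(1+|\omega-\xi|)^{1+|m-1|}(1+|\xi|)^{-1}.$$

The kernel is thus bounded by $\psi(\omega-\xi)/(1+|\xi|)$ for some $\psi\in L^1\cap L^2$. Its part with $|\xi|\le t$ is Hilbert–Schmidt. The remaining part has operator norm at most $\|\psi\|_{L^1}/t$, by Young's inequality. The operator is a norm limit of compact operators, so it is compact. ∎

**Lemma 4 (chain rule).** *Let $\delta^{2m}=o(q)$. Let $z=(z_0,\ldots,z_p)$ be continuous on $\mathcal R$, with $Q(z_k)=O(q)$ for each $k$. For every smooth $F$,*

$$Q\{z_0,F(z)\}=\sum_{k=0}^p\int\partial_kF(z\circ\pi)\,d\Gamma(z_0,z_k)+o(q).$$

*Proof.* Since $z$ is bounded, we may assume that $F$ has compact support. Put $y=F(z)$. By (S8), $Q(y)=O(q)$, and the same bound holds for $y$ or $z_k$ multiplied by any fixed smooth function.

Choose $\chi,\tilde\chi\in C_c^\infty$ with values in $[0,1]$, such that $\sum_{j\in\mathbb Z^d}\chi(s-j)^2=1$ and $\tilde\chi=1$ on the support of $\chi$. Let $\chi_j(s)=\chi(s/t-j)$ and $\tilde\chi_j(s)=\tilde\chi(s/t-j)$. Keep the finitely many $j$ for which the support of $\chi_j$ contains a point $s_j\in\mathcal R$. Given $\varepsilon\in(0,1)$, fix $t$ so small that

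$$|z\circ\pi-z(s_j)|\le\varepsilon\quad\text{on the support of }\tilde\chi_j.$$

We have $\sum_j\chi_j^2=1$ on $\mathcal R$, while $\sum_j\chi_j^2\le1$ and $\sum_j\tilde\chi_j^2\le C$ everywhere. Below, the constants $C$ do not depend on $\varepsilon$ or $j$, although the $o(\cdot)$ terms may.

Lemma 3 gives the localization identities

$$Q(z_0,y)=\sum_jQ(z_0,\chi_j^2y)=\sum_jQ(\chi_jz_0,\chi_jy)+o(q), \tag{S10}$$

$$Q(\chi_jz_k,\chi_jz_l)=\int\chi_j^2\,d\Gamma(z_k,z_l)+o(q). \tag{S11}$$

Equation (S11) also holds with $\tilde\chi_j$ in place of $\chi_j$. Summing over $j$ gives

$$\sum_{j,k}\{Q(\chi_jz_k)+Q(\tilde\chi_jz_k)\}\le Cq+o(q). \tag{S12}$$

We now linearize on each patch. Define

$$G_{jk}(w)=\int_0^1[\partial_kF\{z(s_j)+aw\}-\partial_kF\{z(s_j)\}]\,da.$$

Then $G_{jk}(0)=0$, and the derivatives of $G_{jk}$ are bounded uniformly in $j$ and $\varepsilon$. By Taylor's formula, on $\mathcal R$,

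$$\chi_jy=c_j\chi_j+\sum_k\partial_kF\{z(s_j)\}\,\chi_jz_k+R_j,$$

where $c_j$ is a constant and

$$R_j=\sum_k\chi_j\{z_k-z_k(s_j)\}\;G_{jk}\big[\tilde\chi_j\{z-z(s_j)\}\big].$$

Inserting $\tilde\chi_j$ changes nothing, because it equals one wherever $\chi_j\ne0$. In each summand of $R_j$, both $\chi_j\{z_k-z_k(s_j)\}$ and the factor $G_{jk}$ have supremum norm at most $C\varepsilon$. Fixed smooth functions have $N=O(\delta^m)=o(q^{1/2})$. The two inequalities in (S8) therefore give

$$N(R_j)\le C\varepsilon\sum_k\{N(\chi_jz_k)+N(\tilde\chi_jz_k)\}+o(q^{1/2}).$$

By the Cauchy–Schwarz inequality and (S12), $\sum_j|Q(\chi_jz_0,R_j)|\le C\varepsilon q+o(q)$. Substituting in (S10) and using (S11), we obtain

$$\Big|Q(z_0,y)-\sum_k\int\sum_j\partial_kF\{z(s_j)\}\chi_j^2\,d\Gamma(z_0,z_k)\Big|\le C\varepsilon q+o(q).$$

Replacing $\partial_kF\{z(s_j)\}$ by $\partial_kF(z\circ\pi)$ costs at most $C\varepsilon q$, by (S3). Lemma 3 also gives $\int(1-\sum_j\chi_j^2)\,d\Gamma(z_0,z_0)=o(q)$. By (S3) again, replacing $\sum_j\chi_j^2$ by one costs $o(q)$. Divide by $q$, let $\delta\to0$, and then let $\varepsilon\to0$. ∎

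## S5 The explicit limit: Proof of Theorem 2

By conditioning and dominated convergence, we may treat $(h,U)$ as fixed. We may also assume that $F$ has compact support. Indeed, on the event $\|X\|_\infty\le t$ it can be replaced by such a function, and the probability of this event tends to one as $t\to\infty$.

Put $y=F(X,U)$ and $\alpha=\min(\alpha_U,\gamma)>0$. By (9),

$$\alpha+m\ge\alpha+\alpha_h>2\gamma,\qquad \alpha+d/2>\gamma. \tag{S13}$$

We will prove that

$$\delta^{-2\gamma}Q_n(X,y)\to_pc_1\int_{\mathcal R}\theta f^{1-\gamma/m},\qquad c_1=c_0\int_{\mathbb R^d}\frac{|\xi|^{2m-2\gamma-d}}{1+|\xi|^{2m}}\,d\xi\in(0,\infty). \tag{S14}$$

The case $F(x,u)=x$ gives the limit of $\delta^{-2\gamma}Q_n(X)$. It also shows that $nQ_n(X)\to_p\infty$, because $\gamma<m$. The theorem then follows from (S6).

*Step 1: sizes.* Let $e_\omega(s)=\exp(i\omega^\top s)$, and normalize $\lambda$ so that $\operatorname{cov}\{\eta(s),\eta(s')\}=\int e_\omega(s-s')\lambda(\omega)\,d\omega$. In (5), use as competitors zero and $e_\omega$ times a fixed smooth cutoff equal to one on $\mathcal R$. This gives

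$$N(e_\omega)\le C\min\{1,\delta(1+|\omega|)\}^m. \tag{S15}$$

Since $\lambda(\omega)\le C(1+|\omega|)^{-2\gamma-d}$ and $\gamma<m$, we get

$$EQ(\eta)=\int Q(e_\omega)\lambda(\omega)\,d\omega\le C\delta^{2\gamma}.$$

A nonnegative Gaussian quadratic form satisfies $EQ(\eta)^2\le3\{EQ(\eta)\}^2$, and $\|\eta\|_\infty$ has moments of all orders by Fernique's theorem. Hence (S8) and the Cauchy–Schwarz inequality give

$$EQ(y)+EQ(\theta)\le C\delta^{2\alpha},\qquad EQ(\theta e_\omega)\le C\{Q(e_\omega)+\delta^{2\alpha}\}. \tag{S16}$$

The same bounds hold with $Q_n$ on the left, because the fields are independent of the locations. In particular, by (S13),

$$Q_n(h,y)=O_p(\delta^{\alpha_h+\alpha})=o_p(\delta^{2\gamma}).$$

*Step 2: integration by parts.* Condition on the locations. Let $\Omega$ be the covariance matrix of the vector with entries $\eta(S_i)$, and write that vector as $\Omega^{1/2}Z$ with $Z\sim N(0,I_n)$. Let $\Theta=\operatorname{diag}\{\theta(S_i)\}$ and $V(Z)=\Omega^{1/2}By$. Then $Z^\top V=Q_n(\eta,y)$ and $\nabla V=\Omega^{1/2}B\Theta\Omega^{1/2}$. The divergence is

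$$T_n=\operatorname{tr}(B\Theta\Omega)=\int Q_n(e_\omega,\theta e_\omega)\lambda(\omega)\,d\omega.$$

Let $\rho_n=\|B^{1/2}\Omega B^{1/2}\|_{op}$, which depends only on the locations. Then

$$|V|^2\le\rho_nQ_n(y),\qquad \|\nabla V\|_{HS}^2\le\rho_n\int Q_n(\theta e_\omega)\lambda(\omega)\,d\omega.$$

By (F4) and (S16),

$$E[\{Q_n(\eta,y)-T_n\}^2/\rho_n]\le C\delta^{2\alpha}. \tag{S17}$$

To bound $\rho_n$, note that it is the supremum of $Q_n(u)$ over the unit ball of the RKHS of $\eta$. The bound on $\lambda$ shows that this ball is bounded in $H^k(\mathbb R^d)$, where $k=\min(m,\gamma+d/2)>d/2$. For $u$ in the ball, put $r=u-\Phi_\delta*u$. Then $\|r\|_k\le C$, and (S1) gives $\|r\|_0+\delta^m\|\Phi_\delta*u\|_m\le C\delta^k$.

By (S9), with probability tending to one, $\mathbb P_nr^2\le C\delta^{2k}$ simultaneously for all such $u$. Equation (S5) then gives $\rho_n=O_p(\delta^{2k})$. By (S17) and (S13),

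$$Q_n(\eta,y)-T_n=O_p(\delta^{k+\alpha})=o_p(\delta^{2\gamma}).$$

*Step 3: the limit of $T_n$.* Fix $\varepsilon>0$ and split the integral defining $T_n$ at $|\omega|=\varepsilon/\delta$. By (S16),

$$E|Q_n(e_\omega,\theta e_\omega)|\le C\{Q(e_\omega)+\delta^\alpha N(e_\omega)\}.$$

By (S13), we can choose $t$ with $2\gamma-\alpha<t<2\gamma$ and $t\le m$. Then (S15) gives $\int N(e_\omega)\lambda(\omega)\,d\omega\le C\delta^t$. The low-frequency part of $\delta^{-2\gamma}T_n$ therefore has mean absolute value at most

$$C(\varepsilon+\delta)^{2m-2\gamma}+C\delta^{\alpha+t-2\gamma}=C\varepsilon^{2m-2\gamma}+o(1).$$

The high-frequency part is

$$\int_{|\xi|>\varepsilon}Q_n(e_{\xi/\delta},\theta e_{\xi/\delta})\,\delta^{-2\gamma-d}\lambda(\xi/\delta)\,d\xi.$$

Its integrand is bounded by $C|\xi|^{-2\gamma-d}$. For each $\xi$, condition on $\eta$ and apply Lemma 2 with $q_n=1$, followed by the polarized form of Lemma 5 below. This gives

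$$Q_n(e_{\xi/\delta},\theta e_{\xi/\delta})\to_p\int_{\mathcal R}\theta(s)a(s,\xi)\,ds,\qquad a(s,\xi)=\frac{f(s)|\xi|^{2m}}{f(s)+|\xi|^{2m}}.$$

The convergence also holds in mean, by boundedness. Use dominated convergence in $\xi$ and then let $\varepsilon\to0$ to obtain

$$\delta^{-2\gamma}T_n\to_pc_0\int_{\mathcal R}\theta(s)\int_{\mathbb R^d}a(s,\xi)|\xi|^{-2\gamma-d}\,d\xi\,ds.$$

Rescaling $\xi$ by $f(s)^{1/(2m)}$ turns the right side into the limit in (S14). Together with Steps 1 and 2, this proves (S14). ∎

**Lemma 5.** *For distinct $\xi_1,\ldots,\xi_J\in\mathbb R^d$ and complex $\phi_j\in L^2(\mathcal R)$,*

$$Q\Big(\sum_j\phi_je_{\xi_j/\delta}\Big)\to\sum_j\int_{\mathcal R}|\phi_j(s)|^2a(s,\xi_j)\,ds\quad\text{as }\delta\to0.$$

*Proof.* Write $u$ for the sum on the left. Let the $\psi_j$ be smooth and compactly supported in the interior of $\mathcal R$. Plancherel's theorem, Peetre's inequality and dominated convergence give

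$$(\delta^mL)^{\pm1}(\psi_je_{\xi_j/\delta})=|\xi_j|^{\pm m}\psi_je_{\xi_j/\delta}+o(1)\quad\text{in }L^2,$$

where $\xi_j\ne0$ is required for the negative power. Cross terms between distinct frequencies vanish in the limit, by the Riemann–Lebesgue lemma.

For the upper bound, the competitor $\sum_j\psi_je_{\xi_j/\delta}$ gives

$$\limsup Q(u)\le\sum_j\int_{\mathcal R}(f|\phi_j-\psi_j|^2+|\xi_j|^{2m}|\psi_j|^2).$$

The infimum over the $\psi_j$ is the claimed limit.

For the lower bound, let $g=\sum_{j:\xi_j\ne0}\psi_je_{\xi_j/\delta}$. For every $v$, completing squares gives

$$\mathbb P|u-v|^2\ge2\operatorname{Re}\int\bar g(u-v)-\int_{\mathcal R}|g|^2/f,\qquad \delta^{2m}\|v\|_m^2\ge2\operatorname{Re}\int\bar gv-\|(\delta^mL)^{-1}g\|_0^2.$$

Adding these eliminates $v$, so

$$\liminf Q(u)\ge\sum_{j:\xi_j\ne0}\int_{\mathcal R}\{2\operatorname{Re}(\bar\psi_j\phi_j)-(1/f+|\xi_j|^{-2m})|\psi_j|^2\}.$$

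The supremum over the $\psi_j$ is again the claimed limit. ∎

## S6 Sign reversal: Proof of Theorem 3

*Part (a).* We first construct a periodic pattern that reverses the sign. Let $f_0$ be the uniform density and put $g(t)=f_0/(f_0+|t|^{2m})$. As $\xi\downarrow0$, the ratio $\{1-g(2\xi)\}/\{1-g(\xi)\}$ tends to $4^m>4$. Fix $\xi>0$ for which it exceeds $4$.

The continuous function $G(t)=\sum_{k\in\mathbb Z}g(k\xi)e^{ikt}$ must be negative somewhere. Otherwise $G/(2\pi)$ would be a probability density on the circle, and the inequality $1-\cos2t\le4(1-\cos t)$ would bound the ratio by $4$. Since $G(0)>0$, there are short disjoint arcs $I_1,I_2$ with $G(t-t')<0$ on $I_1\times I_2$.

For $2\pi$-periodic functions with Fourier coefficients $w_k$ and $w_k'$, define

$$[w,w']=f_0\sum_k\{1-g(k\xi)\}\bar w_kw_k'.$$

Because the arcs are disjoint,

$$[1_{I_1},1_{I_2}]=-\frac{f_0}{(2\pi)^2}\int_{I_1}\int_{I_2}G(t-t')\,dt'\,dt>0.$$

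For $c>0$, let $w=c1_{I_2}-1_{I_1}$. Choose a smooth $F$ with $F'>0$, $F(-1)=-c$, $F(0)=0$ and $F(c)=1$. Then

$$[w,F(w)]=c[1_{I_1},1_{I_1}]+c[1_{I_2},1_{I_2}]-(1+c^2)[1_{I_1},1_{I_2}].$$

Fix $c$ small enough that this is negative. Note that $[w,w]>0$.

We now place the pattern at a sequence of scales. For a cube $D\subset\mathcal R$, let $w_{D,\delta}(s)=1_D(s)w(\xi s^{(1)}/\delta)$, where $s^{(1)}$ is the first coordinate. Apply Lemma 5 to trigonometric approximations of $w$ and $F(w)$, and bound the remainders by $Q(u)\le\mathbb Pu^2$. As $\delta\to0$, the $Q$-Gram matrix of $\{w_{D,\delta},F(w_{D,\delta})\}$ converges to $|D|$ times the $[\cdot,\cdot]$-Gram matrix of $\{w,F(w)\}$.

Take disjoint cubes $D_k\subset\mathcal R$ with $\sum_{l>k}|D_l|=o(|D_k|)$. Choose increasing $n_k\ge k/|D_k|$ successively, and put $h_k=w_{D_k,\delta_{n_k}}$. Take $n_k$ so large that the following hold at $\delta=\delta_{n_k}$:

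- the Gram matrix of $\{h_k,F(h_k)\}$ is entrywise within $|D_k|/k$ of its limit;
- the previously chosen functions $\sum_{l<k}h_l$ and $\sum_{l<k}F(h_l)$ have $Q\le|D_k|/k$.

Let $h=\sum_kh_k$. It takes the three values $-1$, $0$ and $c$, and $F(h)=\sum_kF(h_k)$. The terms with $l>k$ have total squared $L^2$ norm $o(|D_k|)$. Hence, at $\delta=\delta_{n_k}$,

$$Q(h)/|D_k|\to[w,w],\qquad Q\{h,F(h)\}/|D_k|\to[w,F(w)],\qquad Q\{F(h)\}=O(|D_k|).$$

Since $n_kQ(h)\to\infty$, we have $h\notin H^m(\mathcal R)$. Lemma 2 with $q_{n_k}=|D_k|$, together with (S6), gives $\hat\beta_{GLS}\to_p[w,F(w)]/[w,w]<0$ along $n_k$.

*Part (b).* For $m<1$ there is a constant $c_m>0$ such that

$$(\kappa^2+\omega^2)^m=\kappa^{2m}+c_m\int_0^\infty e^{-t\kappa^2}(1-e^{-t\omega^2})t^{-1-m}\,dt.$$

Thus $\|v\|_m^2$ is $\kappa^{2m}\|v\|_0^2$ plus an integral of $\{v(s)-v(s')\}^2$ against a nonnegative kernel. For $m=1$, it is $\kappa^2\|v\|_0^2+\|v'\|_0^2$. In both cases $\|\phi(v)\|_m\le\|v\|_m$ for every $1$-Lipschitz $\phi$ with $\phi(0)=0$. By (S5), $Q_n\{\phi(h)\}\le Q_n(h)$.

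Since $h$ is bounded, we may assume that $F$ is Lipschitz. Put $F_0=F-F(0)$ and take $\phi(x)=x-tF_0(x)$ with small $t>0$. Expanding the inequality gives $Q_n\{h,F_0(h)\}\ge0$. Also $Q_n(1)=O(1/n)$, while $nQ_n(h)\to_p\infty$ by (S2) and Lemma 2. The constant $F(0)$ therefore contributes $o_p(1)$ to the estimator, and so do the errors by (S6).

*Part (c).* Write $K(s,s')=\sigma^2\exp(-\kappa|s-s'|^2)$. Its RKHS on $\mathbb R^d$ consists of the functions with $\int|\hat v(\omega)|^2\exp\{|\omega|^2/(4\kappa)\}\,d\omega<\infty$. These functions are bounded and real analytic, and they include every polynomial times $\exp(-\kappa|s-s_0|^2)$. If such a $v$ agreed with $h$ on $\mathcal R$, then $v(s)^2=|s-s_0|^2$ everywhere, contradicting boundedness.

The quantity

$$X^\top\Sigma^{-1}X=\min_v\Big[\tau^{-2}\sum_{i\le n}\{h(S_i)-v(S_i)\}^2+\|v\|_K^2\Big]$$

is nondecreasing in $n$. If it were bounded, a weak limit of minimizers would satisfy $\sum_{i\ge1}\{h(S_i)-v(S_i)\}^2<\infty$. Almost surely every nonempty open subset of $\mathcal R$ contains infinitely many locations, so this would force $v=h$ on $\mathcal R$. Hence $X^\top\Sigma^{-1}X\to\infty$ almost surely. The errors are then negligible by (S6), whose proof applies to any kernel.

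Let $I=h(\mathcal R)$, a compact interval in $(0,\infty)$, and define

$$\Lambda_n(F)=X^\top\Sigma^{-1}F(X)/X^\top\Sigma^{-1}X.$$

Each $\Lambda_n$ is a continuous linear map from the Fréchet space $C^\infty(I)$ to the random variables under convergence in probability. Suppose that $F(x)$ is a polynomial in $x^2$ times $e^{-\kappa x^2}$. Then $F(h)$ is in the RKHS, so $F(X)^\top\Sigma^{-1}F(X)$ is bounded and $\Lambda_n(F)\to_p0$. Such functions are dense in $C^\infty(I)$.

If $\Lambda_n(F)$ were bounded in probability for every $F$, the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6) would make the $\Lambda_n$ equicontinuous. Then $\Lambda_n(F)\to_p0$ for every $F$, which is false because $\Lambda_n$ maps the identity function to one. So there is an $F_1$ for which $\Lambda_n(F_1)$ is not bounded in probability. Changing its sign if necessary,

$$\inf_{t>0}\limsup_n\mathrm{pr}\{\Lambda_n(F_1)<-t\}>0.$$

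Take $F(x)=x+cF_1(x)$ with $c>0$ so small that $F'>0$ on $I$. Then $\hat\beta_{GLS}=1+c\Lambda_n(F_1)+o_p(1)$, which proves the claim. ∎

## References

Angrist, J. D. and Krueger, A. B. (1999). Empirical strategies in labor economics. In *Handbook of Labor Economics*, Vol. 3A. Elsevier.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Blandhol, C., Bonney, J., Mogstad, M. and Torgovitsky, A. (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Bolin, D. and Wallin, J. (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* 14.

Clayton, D. G., Bernardinelli, L. and Montomoli, C. (1993). Spatial correlation in ecological analysis. *Int. J. Epidemiol.* 22.

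Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Engh, C. W. (2026). Regional regression. arXiv:2611.01854.

Föllmer, H., Protter, P. and Shiryaev, A. N. (1995). Quadratic covariation and an extension of Itô's formula. *Bernoulli* 1.

Fukushima, M., Oshima, Y. and Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter.

Gérard, P. (1991). Microlocal defect measures. *Comm. Partial Differential Equations* 16.

Gilbert, B., Datta, A., Casey, J. A. and Ogburn, E. L. (2021). A causal inference framework for spatial confounding. arXiv:2112.14946.

Gilbert, B., Ogburn, E. L. and Datta, A. (2025). Consistency of common spatial estimators under spatial confounding. *Biometrika* 112. arXiv:2308.12181.

Hodges, J. S. and Reich, B. J. (2010). Adding spatially-correlated errors can mess up the fixed effect you love. *Amer. Statist.* 64.

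Huang, X. (2026). The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* 15.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25.

Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: An approach through geometric functional analysis. *J. ACM* 54.

Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.

Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.* 12.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica* 54.

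Taylor, M. E. (1991). *Pseudodifferential Operators and Nonlinear PDE*. Birkhäuser.

Wang, W., Tuo, R. and Wu, C. F. J. (2020). On prediction properties of kriging: Uniform error bounds and robustness. *J. Amer. Statist. Assoc.* 115.

Woodward, S. M., Dominici, F. and Zubizarreta, J. R. (2025). Understanding spatial regression models from a weighting perspective in an observational study of Superfund remediation. arXiv:2508.19572.

Yitzhaki, S. (1996). On using linear regressions in welfare economics. *J. Bus. Econom. Statist.* 14.
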